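# A SHARP THRESHOLD FOR TRACKING A FAINT FAULT LINE IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

A response surface of Hölder–Zygmund smoothness $\alpha>3/4$ jumps by an amount $\mu$ across an unknown curve of bounded curvature that does not nearly touch itself. It is observed with Gaussian errors at about $\nu$ Poisson, jittered or lattice points. Taking $\mu$, the noise level and the regularity bounds as known, we show that there is a critical jump $\mu_c$, proportional to $\nu^{-2\alpha/(4\alpha+3)}$, which is sharp including its constant and is attained by tracking. If $\mu/\mu_c$ is fixed above 1, an algorithm that is given a rough starting point and reads a vanishing fraction of the data follows the curve at the minimax rate $\mu^{1/\alpha}(\log\nu)^2$. If $\mu/\mu_c$ is fixed below 1, the worst-case error of every estimator is larger by a power of $\nu$. If in addition the curvature bound is small enough, no test for the presence of a fault does appreciably better than guessing. The constant is characterized by a testing problem on a bounded rectangle, but is not evaluated.

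*Key words and phrases.* Boundary estimation, edge detection, minimax testing, phase transition, tracking, transportation inequality.

## 1. Introduction

A fault line is a curve across which an otherwise smooth response surface jumps. When the jump has fixed size, the accuracy with which the line can be estimated is well understood; see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Hall and Rau (2000) showed that nearly optimal accuracy can be had by tracking, that is, by moving along the line and consulting only nearby data. The idea was developed by Hall, Peng and Rau (2001) and Hall, Qiu and Rau (2008).

In the simulations of Hall and Rau the tracker became erratic once the noise was comparable with the jump. Asymptotic theory for a fixed jump does not describe this breakdown, and two questions arise. Is there a definite signal-to-noise ratio at which a fault line can no longer be followed? And does a tracker, which cannot pool evidence from distant parts of the plane, fail before a global search does?

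We show that the answers are yes and no, respectively. Our setting has Gaussian errors, an unknown background of smoothness $\alpha>3/4$, and a jump of known size along a curve of bounded curvature. There is a dimensionless signal-to-noise ratio $\Lambda$, and a constant $\Lambda_c$ that depends only on the type of smoothness assumed. For every $\Lambda>\Lambda_c$ a tracker achieves the minimax rate. For every $\Lambda<\Lambda_c$ all estimators lose a power of the sample size. If moreover the curvature bound is small enough, the fault can neither be detected nor estimated consistently. The constant is the same for Poisson and lattice designs, although the rates for a fixed jump differ between them.

The closest earlier results concern a curve in a known background. Arias-Castro, Donoho and Huo (2006) found the threshold for detecting a smooth filament among uniformly scattered points, up to a constant factor. Our algorithm borrows their idea of searching for significant runs of rectangles that continue one another. Arias-Castro, Candès, Helgason and Zeitouni (2008) and Chatterjee and Zeitouni (2018) bounded detection thresholds for paths in lattices. Exact thresholds are known on trees [Arias-Castro et al. (2008)], and phase transitions in Bayesian tracking models have been studied by Yuille and Coughlan (2000) and McCulloch and Nahum (2026). Ofir et al. (2020) gave approximate thresholds for faint edges, and Wang, Trouvé, Amit and Nadler (2017) gave a sublinear-time detector.

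The difficulty in our problem is that overlapping curves give strongly dependent evidence, while the null hypothesis is a whole function class. The usual union bounds and second-moment bounds then leave a constant-factor gap. We close it without identifying either an optimal test or a least favorable prior. The conclusion resembles the theorem of Junk and Lacoin (2024) that two critical points of the directed polymer model coincide, but the proof is different.

The algorithm is given in Section 2, the results in Section 3 and the proofs in Section 4.

## 2. Methodology

At about $\nu$ design points in $\mathscr R=[0,1]^2$ we observe
$$Z_i=f(X_i,Y_i)+\varepsilon_i,\qquad f=b+\mu\,s_{\mathscr C}.$$
The errors have variance $\sigma^2$, the curve $\mathscr C$ has curvature at most $\kappa$, and $s_{\mathscr C}$ equals $\frac12$ on one side of $\mathscr C$, $-\frac12$ on the other and 0 on $\mathscr C$. The background $b$ satisfies
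$$|\Delta_t^k b|\le M\|t\|^\alpha\quad\text{for all }t\in\mathbb R^2,\tag{2.1}$$
where $\Delta_tb(z)=b(z+t)-b(z)$ and $k>\alpha$ is a fixed integer. Put
$$w=(\mu/M)^{1/\alpha},\qquad h=(w/\kappa)^{1/2},\qquad \Lambda=\nu hw\mu^2/\sigma^2.\tag{2.2}$$
The background can imitate the jump by rising through $\mu$ over a distance of order $w$. The curve stays within order $w$ of its tangent for a distance $h$. Thus $\Lambda$ is the signal-to-noise ratio in an $h\times w$ rectangle laid along the fault.

The algorithm is built from a test for the following *canonical problem*. For a bounded measurable function $b$ on $\mathbb R^2$ define the vertical seminorm
$$[b]=\sup_{x,y,\,t\ne0}|t|^{-\alpha}\,|\Delta^k_{(0,t)}b(x,y)|.$$
For real $m\ge1$ let $\mathscr G_m$ be the set of functions $g:\mathbb R\to[-m^2,m^2]$ with $|g''|\le1$. (Bounds on second derivatives, and on curvature, are understood in the Lipschitz sense.) Write $s(y)=\frac12\operatorname{sgn}y$ and $s_g(x,y)=s\{y-g(x)\}$. On $\mathscr D_m=[-m/2,m/2]\times[-4m^2,4m^2]$ one observes
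$$F\,dx\,dy+\lambda^{-1/2}dW,\tag{2.3}$$
where $dW$ is standard white noise. We call $\lambda$ the precision. The hypotheses are
$$H_0:F=b,\qquad H_1:F=b\pm s_g,\qquad\text{where }[b]\le1,\ g\in\mathscr G_m .$$
Let $R(m,\lambda)$ be the infimum, over randomized tests, of the sum of the two worst-case error probabilities. With $a_0=10^{-24}$, define
$$\Lambda_c=\inf\{\lambda:\ R(m,\lambda)<a_0\text{ for some }m\ge1\}.\tag{2.4}$$
This number depends only on $\alpha$ and $k$.

Suppose $\Lambda>\Lambda_c$. Fix $\lambda<\Lambda$, $m$, and a test whose worst-case error probabilities sum to less than $a_0$. None of these depends on $\nu$.

Divide $\mathscr R$ into squares of side $q=1/\lceil\nu^{1/2}/\log\nu\rceil$ and average the responses in each. Add independent Gaussian noise to bring each variance up to $\sigma^2\Lambda/(\lambda\nu q^2)$, and supply the component of white noise orthogonal to constants in each square. This produces an observation $\tilde f\,dz+\sigma\{\Lambda/(\lambda\nu)\}^{1/2}dW$, where on each square $\tilde f$ is the mean of $f$ over the design points. A square is processed only when it is needed.

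A *cell* is a pair $(z,\theta)$ consisting of a center and a direction, with local coordinates
$$(x,y)\mapsto z+xh\,e_\theta+yw\,e_\theta^\perp,\qquad e_\theta=(\cos\theta,\sin\theta).$$
We use $\lceil20\pi h/(mw)\rceil$ equally spaced directions, and centers in $(mh/10)\mathbb Z\,e_\theta+(m^2w/10)\mathbb Z\,e_\theta^\perp$. The rectangle of a cell is the image of $\mathscr D_m$, and must lie in $\mathscr R$. In local coordinates, and after division by $\mu$, the observation on this rectangle has the form (2.3). The cell is *positive* if the test rejects $H_0$ there.

Call $(z',\theta')$ an *$A$-successor* of $(z,\theta)$ if $|\theta'-\theta|\le3Amw/h$ and the local coordinates of $z'$ satisfy $2m\le x\le3m$ and $|y|\le5A^2m^2$. A *run* is a sequence of $T=\lceil2\log\nu\rceil$ cells, each a 1-successor of the one before. A cell is *confirmed* if it begins a run containing more than $3T/4$ positive cells.

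Given a starting point $\widehat Q$, find two confirmed cells centered within $2mh$ of it whose directions differ by more than $\pi/2$. From each, move repeatedly to any confirmed $C_1T$-successor of the current cell, where $C_1$ is a sufficiently large constant. Stop when the center leaves $\mathscr R_1=[\frac1{16},\frac{15}{16}]^2$, or after $\lceil l_1/(mh)\rceil$ steps, where $l_1$ bounds the length of $\mathscr C\cap\mathscr R$. The estimator $\widehat{\mathscr C}$ is the polygon obtained by joining the two initial centers, and joining successive centers.

## 3. Theoretical properties

We keep $\alpha,k,M,\kappa,\sigma$ and $\Lambda$ fixed as $\nu\to\infty$. By (2.2), this means that
$$\mu=\bigl(\Lambda\,\sigma^2\kappa^{1/2}M^{3/(2\alpha)}/\nu\bigr)^{2\alpha/(4\alpha+3)}.\tag{3.1}$$
Let $\mu_c$ be the value of (3.1) at $\Lambda=\Lambda_c$. We impose three conditions.

$(\mathrm C_{\rm err})$ The errors are independent $N(0,\sigma^2)$ variables, independent of the design.

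$(\mathrm C_{\rm pp})$ Uniformly over axis-parallel squares of side $q$ in $\mathscr R$, each contains $\{1+o(1)\}\nu q^2$ design points.

This holds for regular lattices and jittered grids. By Chernoff's inequality it holds with probability 1 for a Poisson process of intensity $\nu$. All probabilities below are conditional on the design.

$(\mathrm C_{\rm rs})$ We have $\frac34<\alpha<k$. The background belongs to the class $\mathscr B$ of continuous functions $b:\mathbb R^2\to[-M,M]$ satisfying (2.1). The curve $\mathscr C$ is simple, is closed or goes to infinity in both directions, and has curvature at most $\kappa$. For a fixed $l_0>0$, any two of its points within distance $l_0$ are joined by an arc at most twice as long as their chord. Its intersection with $\mathscr R_0=[\frac18,\frac78]^2$ is nonempty and connected.

The chord condition provides a length bound $l_1$ depending only on $l_0$. Let $\mathscr F$ be the class of surfaces $b+\mu s_{\mathscr C}$ allowed by $(\mathrm C_{\rm rs})$. Define $\operatorname{err}(\widehat{\mathscr C})$ as the infimum of those $t$ such that every point of $\widehat{\mathscr C}$ is within $t$ of $\mathscr C$, and every point of $\mathscr C\cap\mathscr R_0$ is within $t$ of $\widehat{\mathscr C}$.

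**THEOREM 1.** *Assume $(\mathrm C_{\rm err})$, $(\mathrm C_{\rm pp})$ and $(\mathrm C_{\rm rs})$. Then $0<\Lambda_c<\infty$. If $\Lambda>\Lambda_c$, there is a constant $C$ such that the following holds with probability $1-O(\nu^{-2})$, uniformly in $f\in\mathscr F$. From any starting point within $h$ of $\mathscr C\cap\mathscr R_0$, the algorithm runs to completion, reads at most $C\nu w(\log\nu)^2$ responses, and satisfies*
$$\operatorname{err}(\widehat{\mathscr C})\le Cw(\log\nu)^2 .$$
*Without a starting point, the same accuracy is obtained by tracking from every confirmed cell centered in $\mathscr R_1$. If instead $f\in\mathscr B$, the probability that any cell is confirmed is $O(\nu^{-2})$, uniformly.*

**THEOREM 2.** *Assume the same three conditions. Infima below are over all estimators based on all the data.*

(a) *For every $\Lambda$ there is $c>0$ such that*
$$\inf_{\widehat{\mathscr C}}\sup_{f\in\mathscr F}P\{\operatorname{err}(\widehat{\mathscr C})\ge cw(\log\nu)^2\}\to1 .$$

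(b) *For every $\Lambda<\Lambda_c$ there is $c>0$ such that*
$$\inf_{\widehat{\mathscr C}}\sup_{f\in\mathscr F}P\{\operatorname{err}(\widehat{\mathscr C})\ge w\nu^{c}\}\to1 .$$
*Parts* (a) *and* (b) *hold for every $\kappa$, even if a point of $\mathscr C\cap\mathscr R_0$ and the tangent there are known.*

(c) *For every $\Lambda<\Lambda_c$ and $\eta>0$ there is $\kappa_0=\kappa_0(\alpha,k,\Lambda,\eta)>0$ with the following property. For each fixed $\kappa\le\kappa_0$ and all large $\nu$, every test of $f\in\mathscr B$ against $f\in\mathscr F$ has worst-case error probabilities summing to at least $1-\eta$, and*
$$\inf_{\widehat{\mathscr C}}\sup_{f\in\mathscr F}P\{\operatorname{err}(\widehat{\mathscr C})\ge\tfrac18\}\ge\tfrac12-\eta .$$

**COROLLARY.** *Under the same conditions, take $\alpha=1$ and $k=2$, so that $\mu_c=(\Lambda_c\sigma^2\kappa^{1/2}M^{3/2}/\nu)^{2/7}$. Let $0<\eta<1$. If $\mu=(1+\eta)\mu_c$, the minimax error is of order $\nu^{-2/7}(\log\nu)^2$. Given a starting point as in Theorem 1, it is attained from $O\{\nu^{5/7}(\log\nu)^2\}$ responses. If $\mu=(1-\eta)\mu_c$, the minimax error is at least $\nu^{-(2/7)+c}$ for some $c>0$.*

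REMARK 3.1 (Computation). Each step involves $O\{(\log\nu)^4\}$ cells, and dynamic programming finds those that are confirmed. The test can be made to depend on a fixed number of weighted averages. To see this, project (2.3) onto functions that, on each rectangle of a fine partition, are polynomials in $y$ of degree less than $k$, and replace the discarded noise by fresh noise. By Whitney's inequality the projection of $b$ is uniformly close to a local average of $b$ in $x$, which still has $[b]\le1$. The projection of $s_g$ is close to $s_g$ in $L^2$. So the error probabilities rise by arbitrarily little. However, (2.4) only asserts that a test exists, and $m$ may be very large near $\Lambda_c$.

REMARK 3.2 (Variable jumps). Suppose the jump is $\mu\,a(z)$, where $a$ is unknown, takes values in a fixed interval $[1,a_1]$ and has a fixed Lipschitz bound. Apply the test also to the observation divided by $a'$, with the noise topped up, for each $a'$ in a fine grid of $[1,a_1]$. Confirm a cell if one value of $a'$ confirms it. Since $a$ varies by $o(1)$ along a run, the proof of Theorem 1 is unchanged apart from a constant factor in (4.1). Theorem 2 holds a fortiori, so the threshold is the same.

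REMARK 3.3 (What remains open). We do not evaluate $\Lambda_c$, and we say nothing special about $\Lambda=\Lambda_c$. The transition in accuracy is proved for every $\kappa$, but undetectability is proved only for small $\kappa$. The assumption $k>\alpha$ is needed for Lemma 2. The class in the corollary contains all $b$ with $|b|\le M$ and $\|\nabla b\|\le M/2$, but we have not proved a sharp threshold for this Lipschitz subclass by itself.

## 4. Proofs

### 4.1. Outline

A cell has a bounded number of 1-successors, however large $m$ may be. Hence a single sufficiently reliable test, on a rectangle of any size, is enough for tracking. This gives Theorem 1.

If $\Lambda<\Lambda_c$ there is no such test at any size. By the minimax theorem there are then priors on $H_0$ and $H_1$ whose data distributions overlap by about $a_0$. A transportation inequality converts this tiny overlap into a bounded Wasserstein distance. Slightly more noise converts that into a bounded Kullback–Leibler divergence, although the energy of the fault grows with $m$. Hiding the fault in one of many bands then makes it undetectable. Tying it down at both ends costs only $O(\log m)$, and this allows long invisible detours.

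The backgrounds supplied by the minimax theorem need not be smooth in $x$, and have no uniform bound. We repair both defects by Fourier multipliers. Because the threshold is to be exact, these must enlarge the noise not at all, and the seminorm by a factor arbitrarily close to 1.

Below, $c$ and $C$ denote positive constants that do not depend on $\nu$ and may change from line to line.

### 4.2. Analysis of the algorithm

We have $w\asymp\nu^{-2/(4\alpha+3)}$ and $h\asymp w^{1/2}$. Since $\alpha>3/4$, the ratio $q/(hw)$ tends to zero at a polynomial rate. There are $O(w^{-2})=o(\nu)$ cells. For large $\nu$ each has at most $61\times11\times101<10^5$ 1-successors, counting directions, columns and heights.

Along a run the direction changes by $O(Tw/h)=o(1)$. In the coordinates of the first cell, each step therefore advances $x$ by at least $2m-o(1)$, and each rectangle has $x$-extent $m+o(1)$. So the rectangles are disjoint and their tests are independent. They lie in a region $|x|\le CT$, $|y|\le CT^2$.

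Call a cell *empty* if its rectangle misses $\mathscr C$; when $f\in\mathscr B$, all cells are empty. Call it *aligned* if $\mathscr C$ crosses its rectangle as the graph of a function $g$ with $|g(0)|\le m^2/20$ and $|g'(0)|\le m/9$. In that case no other part of $\mathscr C$ meets the rectangle, by the chord condition. Also $|g''|\le1+o(1)$, so that $|g|\le0.24m^2$ and $|g'|\le0.62m$ on $[-m/2,m/2]$. After division by $1+o(1)$, the function $g$ extends to a member of $\mathscr G_m$.

By Marchaud's inequality [DeVore and Lorentz (1993), Chapter 2], members of $\mathscr B$ oscillate by $O(q^{\min(\alpha,1)}\log\nu)=o(\mu)$ on a square of side $q$. The squares meeting $\mathscr C$ cover a fraction $O(q/w)$ of an empty or aligned rectangle. Hence $\tilde f/\mu$ is within $o(1)$, in $L^2(\mathscr D_m)$, of $H_0$ in an empty cell and of $H_1$ in an aligned cell.

Call a cell *wrong* if it is empty and positive, or aligned and not positive. For large $\nu$ each cell is wrong with probability at most $a_0$. The probability that some run contains $T/4$ or more wrong cells is therefore at most
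$$\nu\,(10^5)^T\,2^Ta_0^{T/4}=\nu\,5^{-T}=O(\nu^{-2}).\tag{4.1}$$
Assume from now on that no run does.

*Confirmed cells exist all along $\mathscr C$.* Take $P\in\mathscr C$ within $o(1)$ of $\mathscr R_1$, and a direction of travel. Choose the grid direction nearest the tangent at $P$, then the column of centers nearest $P$, and then the center in that column nearest the curve. The resulting cell $v(P)$ is aligned.

Let $P'$ lie an arc length $2.5mh$ further on. The directions of $v(P)$ and $v(P')$ differ by at most $2.6mw/h$. In the coordinates of $v(P)$, the center of $v(P')$ has $|x-2.5m|\le0.1m+o(1)$ and
$$|y|\le\bigl(\tfrac1{20}+\tfrac{2.6}9+\tfrac{2.6^2}2+\tfrac1{20}\bigr)m^2+o(1)<5m^2 .$$
Thus $v(P')$ is a 1-successor of $v(P)$. So $v(P)$ begins a run of aligned cells, and is confirmed.

*Confirmed cells are close to $\mathscr C$.* In a run that confirms a cell $v$, more than $T/2$ rectangles meet $\mathscr C$. In particular, no cell is confirmed if $f\in\mathscr B$. Otherwise, in the coordinates of $v$, the curve has two points in the region $|x|\le CT$, $|y|\le CT^2$ whose abscissas differ by at least $mT/2$. They are joined by an arc of length $O(Th)$, and along any arc of such length the tangent turns through $O(Tw/h)$. Therefore, near $v$, the curve is the graph of a function satisfying
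$$|g|\le CT^2,\qquad|g'|\le CT\qquad\text{for }|x|\le4mT.\tag{4.2}$$

Now let $P$ be the point of this graph with $x=2.5m$. By (4.2), $v(P)$ is a $C_1T$-successor of $v$ if $C_1$ is large, so the algorithm is never stuck. It can start, because $v(P)$ is confirmed for both directions of travel when $P$ is the point of $\mathscr C$ nearest $\widehat Q$. By (4.2), the two initial cells point in opposite directions along $\mathscr C$, and each step advances at least $mh$ without reversing.

Every vertex of the polygon is within $O(wT^2)$ of $\mathscr C$, and an arc of length $O(h)$ is within $O(w)$ of its chord. This gives the error bound, with or without a starting point. The responses read from a starting point lie within $O(wT^2)$ of $\mathscr C$, or within $O(hT)$ of $\widehat Q$. Both regions have area $O(wT^2)$. This proves Theorem 1, apart from the claim that $0<\Lambda_c<\infty$, which is proved in Section 4.5.

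### 4.3. A distance between priors

We use three published results. The *affinity* of two densities is $\int\min(p,p')$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $W_2$ for quadratic Wasserstein distance.

- For two dominated families, the minimax sum of error probabilities equals the supremum of the affinity over finite mixtures from each family [Kraft (1955); Le Cam (1986), Chapter 16].
- If $\Phi$ is a normal law on $\mathbb R^d$ with covariance $\lambda^{-1}I$, then $W_2(P,\Phi)^2\le2\lambda^{-1}\mathrm{KL}(P\|\Phi)$ for every $P$ [Talagrand (1996)].
- The affinity of $P$ and $P'$ is at least $\frac12\exp\{-\mathrm{KL}(P\|P')\}$ [Tsybakov (2009), Lemma 2.6].

A *random signal* is a random element $F$ of a Hilbert space, taking finitely many values. Let $P_\lambda(F)$ be the law of $F+\lambda^{-1/2}G$, where $G$ is an independent standard normal vector on a finite-dimensional subspace containing all the values under discussion. By sufficiency, this represents observation of $F$ in white noise. Put
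$$d_\lambda(F,F')=W_2\{P_\lambda(F),P_\lambda(F')\}.$$
This does not depend on the subspace, and it satisfies the triangle inequality.

**LEMMA 1.** (i) *We have $d_\lambda(F,F')^2\le E\|F-F'\|^2$ for any coupling. The distance does not increase when the same linear contraction is applied to both signals, or when the same independent random signal is added to both.*

(ii) *If $\lambda'<\lambda$, then*
$$\mathrm{KL}\{P_{\lambda'}(F)\|P_{\lambda'}(F')\}\le\frac{d_\lambda(F,F')^2}{2(1/\lambda'-1/\lambda)} .$$

(iii) *If $P_\lambda(F)$ and $P_\lambda(F')$ have affinity $a>0$, then the values of $F$, and those of $F'$, can be given new probabilities so that $d_\lambda(F,F')^2\le8\lambda^{-1}\log(1/a)$.*

Part (ii) is a standard property of Gaussian smoothing; compare Bobkov, Gentil and Ledoux (2001). Part (iii) adapts the conditioning argument of Marton (1986).

PROOF. (i) The first and last claims follow by using common noise or a common summand. For a contraction $A$, apply $A$ to an optimal coupling, and add to both sides the same independent normal vector with covariance $\lambda^{-1}(I-AA^*)$.

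(ii) Take an optimal coupling $(V,V')$ and add normal noise of variance $1/\lambda'-1/\lambda$. Given $(V,V')$, the divergence is $\|V-V'\|^2/\{2(1/\lambda'-1/\lambda)\}$. Now use joint convexity of $\mathrm{KL}$.

(iii) Let $p,p'$ be the two densities and put $\bar p=\min(p,p')/a$. Draw $V$ from $\bar p$, and then draw $F$ from its original posterior distribution given $V$. The new law of $(F,V)$ has density $\bar p(V)/p(V)\le1/a$ with respect to the old. By the chain rule for $\mathrm{KL}$, under the new law,
$$E\,\mathrm{KL}\{\mathrm{Law}(V\mid F)\,\|\,N(F,\lambda^{-1}I)\}\le\log(1/a).$$
Talagrand's inequality, applied for each value of $F$, gives $W_2\{\bar p,P_\lambda(F)\}^2\le2\lambda^{-1}\log(1/a)$ for the reweighted $F$. Treat $F'$ in the same way and use the triangle inequality. □

### 4.4. Filters that nearly preserve the seminorm

Use a smooth dyadic partition of unity in the vertical frequency, and let $b_j$ be the part of $b$ with $2^{j-1}\le|\xi_2|\le2^{j+1}$. The multiplier of $\Delta^k_{(0,2^{-j})}$ does not vanish on this range. Dividing by it gives
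$$\|b_j\|_\infty\le C2^{-j\alpha}[b].\tag{4.3}$$
We repeatedly use Bernstein's inequality: if a bounded function has frequencies at most $A$ in some direction, a difference of step $t$ in that direction multiplies its supremum norm by at most $\min(2,A|t|)$.

**LEMMA 2.** *Let $\xi\mapsto\omega_\xi$ be an even $C^2$ map from $\mathbb R$ to finite signed measures on the line. Suppose that, in total variation norm,*
$$\|\omega_\xi\|\le A\le2,\qquad|\xi|\,\|\omega_\xi'\|+\xi^2\|\omega''_\xi\|\le\eta\le1 .$$
*Let $\mathsf A$ be the operator with Fourier multiplier $\hat\omega_{\xi_2}(\xi_1)$. Then, for bounded $b$,*
$$\|\mathsf Ab_j\|_\infty\le C2^{-j\alpha}[b],\qquad[\mathsf Ab]\le(A+C\eta)[b],$$
*where $C$ depends only on $\alpha$ and $k$.*

PROOF. Suppose a measure-valued map $c_\xi$ vanishes for $|\xi|\ge2^{j+2}$ and satisfies $\|c_\xi\|+4^j\|c_\xi''\|\le1$. Two integrations by parts show that its convolution kernel has mass at most $C2^j\min\{1,(2^jy)^{-2}\}$ at height $y$, and hence total mass at most $C$. With (4.3), this gives the first bound.

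Fix $t\ne0$, put $u_j=2^j|t|$, and let $\mathsf A_0$ be convolution in $x$ with $\omega_{1/|t|}$. Then $|\Delta^k_{(0,t)}\mathsf A_0b|\le A[b]|t|^\alpha$. Since $\|\omega_\xi-\omega_{1/|t|}\|\le\eta\,\bigl|\log|\xi t|\bigr|$, the kernel estimate and Bernstein's inequality give
$$\|\Delta^k_{(0,t)}(\mathsf A-\mathsf A_0)b_j\|_\infty\le C\eta\,[b]\,|t|^\alpha\,u_j^{-\alpha}\min(1,u_j)^k(1+|\log u_j|).$$
The sum over $j\in\mathbb Z$ is at most $C\eta[b]|t|^\alpha$, because $0<\alpha<k$. The contribution of frequencies below $2^j$ tends to zero as $j\to-\infty$, since $b$ is bounded. □

Choose an even, smooth, compactly supported $K$ with $0\le\hat K\le1$ and $1-\hat K(\xi)=O(|\xi|^k)$. For example, take $\hat K=1-(1-\hat K_0)^k$, where $K_0$ is a smooth, compactly supported density with $\hat K_0\ge0$. For large $\tau$, let $\mathsf P$ have multiplier
$$1-\tau^{-1}\int_\tau^{2\tau}\hat K(e^u\xi_2)\,du .$$
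This is an $L^2$ contraction, and acts vertically with a compactly supported kernel. Lemma 2 applies with $A=1$ and $\eta=C/\tau$. Also $\|\mathsf Pb_j\|_\infty\le C_\tau\min(1,2^j)^k2^{-j\alpha}[b]$. Hence, for some $B=B(\tau)$,
$$[\mathsf Pb]\le(1+C/\tau)[b],\qquad\|\mathsf Pb\|_\infty\le B\,[b].\tag{4.4}$$

The filtered step is $r=\mathsf Ps=s-\psi$, where $\psi(y)=\tau^{-1}\int_\tau^{2\tau}(K*s)(e^{-u}y)\,du$. The function $r$ is bounded, compactly supported and Lipschitz on either side of 0. With $C$ independent of $\tau$,
$$\|\psi\|_\infty\le C,\qquad\|\psi^{(k)}\|_\infty\le Ce^{-k\tau}.\tag{4.5}$$
Write $r_g(x,y)=r\{y-g(x)\}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-\frac32,\frac32]$ and to 0 outside $[-2,2]$. Uniformly over $b$ with $|b|\le B$ and $[b]\le2$,
$$[\chi(y/\rho)\,b]\le[b]+o(1)\qquad\text{as }\rho\to\infty.\tag{4.6}$$
Indeed, (4.3) gives $|\Delta^{k-i}_{(0,t)}b|\le C\min(1,|t|)^{\alpha(k-i)/k}$ for $1\le i\le k$. In Leibniz's formula for differences, the term with $i\ge1$ differences on the cutoff is therefore at most
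$$C\min(1,|t|/\rho)^i\min(1,|t|)^{\alpha(k-i)/k}\le C\rho^{-\min(\alpha,1)}|t|^\alpha .$$

Finally, we record a *separation property*. Suppose that several functions are bounded by $B$ and have seminorms at most $1+\delta$. Suppose also that on every vertical line their supports are more than $k(2^kB)^{1/\alpha}$ apart. Then their sum has seminorm at most $1+\delta$, because any difference that involves two supports has $|t|^\alpha\ge2^kB$.

### 4.5. The critical constant is finite and positive

Take $m=k$ and $t=4^{-1/\alpha}$. Choose a finite $t/3$-net of $\mathscr G_m$ in the supremum norm on $[-m/2,m/2]$. For each $\gamma$ in the net, consider the mean of $\Delta^k_{(0,t)}F$ over the strip $-2t/3<y-\gamma(x)<-t/3$. Under $H_0$ all these means are at most $\frac14$ in absolute value. Under $H_1$ one of them is at least $\frac34$ in absolute value, since only the first point of each difference lies below the fault. Each can be estimated with variance $O(1/\lambda)$. Hence $\Lambda_c<\infty$.

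For positivity we use a random curve that is unpredictable in the sense of Benjamini, Pemantle and Peres (1998). Such priors were used for path detection by Arias-Castro et al. (2008). By (4.5), $r_g$ satisfies $H_1$ if $\tau$ is large. Let
$$g(x)=c\sum_{0\le j\le\log_2m}\frac{4^j}{(j+1)^2}\sum_{i\in\mathbb Z}U_{ji}\,\chi(2^{-j}x-i),$$
where the $U_{ji}$ are independent and uniform on $[-1,1]$. For a small absolute constant $c$ we have $g\in\mathscr G_m$. Let $g^*$ be an independent copy. Let $\Theta$ be the measure of the set $\mathscr S$ of $x\in[-m/2,m/2]$ at which $|g-g^*|$ is at most the diameter of the support of $r$. The second moment of the likelihood ratio against $F=0$ is
$$E\exp(\lambda\langle r_g,r_{g^*}\rangle)\le E\exp(C\lambda\Theta).$$

Take $x_1<\dots<x_l$ in $[-m/2,m/2]$, and put $t_1=m$ and $t_i=x_i-x_{i-1}$ for $i>1$. For each $i$ with $t_i\ge3$, choose $j$ with $t_i/6<2^j\le t_i/3$, and select the bump at level $j$ centered nearest $x_i$. It equals 1 at $x_i$ and vanishes at $x_1,\dots,x_{i-1}$. Condition on $g^*$ and the unselected coefficients, and reveal the selected ones in order. The conditional probability that $x_i\in\mathscr S$ is then at most $C(j+1)^24^{-j}$. Thus
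$$P(x_1,\dots,x_l\in\mathscr S)\le\prod_{i=1}^lC(1+t_i)^{-3/2}.$$
Integration gives $E\Theta^l\le l!\,C^l$, uniformly in $m$. For small $\lambda$ the second moment is therefore at most 2, and $R(m,\lambda)\ge\frac12$ for all $m$. Hence $\Lambda_c>0$, and Theorem 1 is proved. □

### 4.6. From the canonical problem to response surfaces

Fix a small $\delta>0$. Keeping $\mu$ unchanged, redefine $w$, $h$ and $\Lambda$ by using $M/(1+5\delta)$ and $\kappa/(1+\delta)$ in (2.2). Each changes by a factor $1+O(\delta)$. Fix $\lambda_1>\Lambda$. For parts (b) and (c) of Theorem 2, choose $\delta$, $\lambda_1$ and $\lambda_2$ so that
$$\Lambda<\lambda_1<\lambda_2<\Lambda_c .$$
Next fix $\tau$ large in terms of $\delta$; this determines $r$ and $B$. Then fix $\rho_0$ large in terms of these. We require that it exceed the diameter of the kernel of $\mathsf P$ and the gap in the separation property, and that (4.4) and (4.6) together give a seminorm of at most $1+\delta$ when $[b]\le1$ and $\rho\ge\rho_0$. None of these choices depends on $\kappa$.

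**LEMMA 3.** *Let $\rho:[0,m]\to[\rho_0,m^2]$ be continuous. Suppose $\mathscr G_m$ is divided into $J$ classes, and that each class has a function $\gamma\in\mathscr G_m$ with $|g-\gamma|\le\rho$ on $[0,m]$ for all its members $g$. Then, for one of the classes, there are random signals $F_0=b^{(0)}$ and $F_1=b^{(1)}+r_g$ on $[0,m]\times\mathbb R$ such that:*

- *$g$ belongs to that class;*
- *$|b^{(i)}|\le B$ and $[b^{(i)}]\le1+\delta$, and $b^{(i)}$ vanishes where $|y-\gamma(x)|\ge2\rho(x)$;*
- *$d_{\lambda_2}(F_0,F_1)^2\le8\lambda_2^{-1}\log(4J/a_0)$.*

PROOF. Translate $\mathscr D_m$ so that $0\le x\le m$. Since $\lambda_2<\Lambda_c$, we have $R(m,\lambda_2)\ge a_0$. So there are finite mixtures $p_0,p_1$ from $H_0,H_1$ with affinity at least $a_0/2$.

Conditioning on the class of $g$ and the sign of the jump expresses $p_1$ as a mixture of at most $2J$ densities $p_{1j}$. As $\min(p_0,p_1)\le\sum_j\min(p_0,p_{1j})$, one of these has affinity at least $a_0/(4J)$ with $p_0$. Negating both signals if necessary, we may take its sign to be positive. Apply Lemma 1(iii), and then the contraction
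$$F\mapsto\chi\bigl[\{y-\gamma(x)\}/\rho(x)\bigr]\,\mathsf PF .$$
This map uses only values of $F$ in $\mathscr D_m$, and it takes $s_g$ to $r_g$. Lemma 1(i), (4.4) and (4.6) complete the proof. □

Put $n=1/h$ and $N=h/w$, so that $n/N=\kappa/(1+\delta)$ and $nN=1/w$. We identify $(x,y)$ with the point $(xh,\frac12+yw)$ of the original plane.

**LEMMA 4.** *There is $c_0\in(0,1]$, not depending on $\kappa$, with the following property. Consider square-integrable signals $F=b$ or $F=b+r_g$ on $[0,n]\times\mathbb R$, where $g$ is defined on $\mathbb R$ and*
$$|b|\le B,\quad[b]\le1+\delta,\quad|g|\le nN/4,\quad|g'|\le c_0N,\quad|g''|\le1+\delta .$$
*For large $\nu$, each such $F$ determines a surface $f$, belonging to $\mathscr B$ in the first case and to $\mathscr F$ in the second. Its fault line, if any, is a graph of slope at most 1 within $o(w)$ of the graph of $g$. A single randomization, not depending on $F$, turns a white noise observation of $F$ with precision $\lambda_1$ into data whose law is within $o(1)$, in total variation and uniformly in $F$, of the law of $(Z_i)$ under $f$.*

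PROOF. *Smoothing the background.* Let $\phi$ be the convolution of $\frac121_{[-1,1]}$, $1_{[-1-2\delta,1+2\delta]}$ and a smooth even density on $[-\delta,\delta]$. Then $0\le\phi\le1$, and $\phi=1$ on $[-\delta,\delta]$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\phi$ is the Fourier transform of a function with $L^1$ norm at most $1+\delta$. Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and let $\mathsf Q$ be the $L^2$ contraction with multiplier
$$\frac1{\tau'}\int_{\tau'}^{2\tau'}\phi\Bigl(\frac{e^u\xi_1}{N\langle\xi_2\rangle}\Bigr)du .$$
Signals are extended by zero outside the strip. A change in $\log\langle\xi_2\rangle$ merely shifts the range of integration. So Lemma 2 applies with $A=1+\delta$ and $\eta=C/\tau'$, and controls vertical differences of $\mathsf Qb$.

For a general step $t$, put $\|t\|_N=(N^2t_1^2+t_2^2)^{1/2}$, which is its original length divided by $w$. Put $t'=(0,t_2)$ and $u_j=2^j\|t\|_N$. Absorb all lower frequencies into $b_0$. For $j\ge0$, the function $\mathsf Qb_j$ is then bounded by $C2^{-j\alpha}$, and has frequencies $|\xi_1|\le Ce^{-\tau'}N2^j$ and $|\xi_2|\le2^{j+1}$. Factor $\Delta_t-\Delta_{t'}$ out of $\Delta_t^k-\Delta_{t'}^k$ and use Bernstein's inequality. Since $\frac12<\alpha<k$,
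$$|(\Delta_t^k-\Delta_{t'}^k)\mathsf Qb|\le C\|t\|_N^\alpha\sum_ju_j^{-\alpha}\min(1,e^{-\tau'}u_j)\min(1,u_j)^{k-1}\le Ce^{-\tau'/2}\|t\|^\alpha_N .$$
Hence we can fix $\tau'$ so that $\mathsf Qb$ is continuous, is bounded by a constant, and satisfies
$$|\Delta_t^k\mathsf Qb|\le(1+4\delta)\|t\|_N^\alpha.\tag{4.7}$$
Put $c_0=\delta e^{-2\tau'}/2$. The multiplier equals 1 when $|\xi_1|\le2c_0N\langle\xi_2\rangle$.

*The edge survives.* Let $\tilde g$ be the convolution of $g$ with a smooth, even, compactly supported density at scale $1/N$. It obeys the bounds assumed for $g$, together with $|\tilde g-g|\le CN^{-2}$ and $|\tilde g^{(j)}|\le CN^{j-2}$ for $2\le j\le k$. On the strip, $\|r_g-r_{\tilde g}\|^2\le CnN^{-2}\to0$. The Fourier transform of $E=1_{[0,n]}(x)\,r_{\tilde g}$ is
$$\hat r(\xi_2)\int_0^n\exp\{-i\xi_1x-i\xi_2\tilde g(x)\}\,dx .$$
Where the multiplier differs from 1, we have $|\xi_1+\xi_2\tilde g'|\ge|\xi_1|/2$. There, integration by parts bounds the integral by $C/|\xi_1|+Cn|\xi_2|/\xi_1^2\le C/|\xi_1|$. Therefore $\|\mathsf QE-E\|^2=O(1/N)$.

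*The surface.* Let $\mathsf S$ denote averaging over the centered square whose side, in the original plane, is $q$. Define $f=\mu\,\mathsf{SQ}b$ in the first case, and in the second
$$f=\mu(\mathsf{SQ}b+r_{\tilde g})=\mu\bigl[\mathsf{SQ}b-\psi\{y-\tilde g(x)\}\bigr]+\mu s_{\tilde g}.$$
Averaging preserves (4.7). In the variables $(Nx,y)$, the function $\psi\{y-\tilde g(x)\}$ is bounded by $C$, and its $k$th directional derivatives are bounded by $Ce^{-k\tau}+o(1)$, by (4.5). Its $k$th differences are therefore at most $\delta\|t\|_N^\alpha$, since $\tau$ is large. The background thus satisfies (2.1), and it is $O(\mu)$. The graph of $\tilde g$ satisfies $(\mathrm C_{\rm rs})$.

*Sampling.* By Jensen's inequality and $(\mathrm C_{\rm pp})$, the map that takes $F$ to the values of $\mu\mathsf SF$ at the design points has squared norm at most $\{1+o(1)\}\nu hw\mu^2=\{1+o(1)\}\Lambda\sigma^2$. So applying $\mu\mathsf{SQ}$ to the white noise observation gives a normal vector with covariance at most $\sigma^2I$. Add independent noise to make the covariance exactly $\sigma^2I$.

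In the first case the mean is exactly $f$. In the second it differs from $f$ by $\mu(\mathsf SE-E)$, plus a vector of norm $o(1)$. The former is $O(\mu)$ at the $O(\nu q)$ design points within $2q$ of the fault or of the vertical sides of $\mathscr R$. It is $O(\mu q/w)$ at $O(\nu w)$ further points, and zero elsewhere. Its squared norm is thus $O(\nu q\mu^2)=O\{q/(hw)\}=o(1)$. □

### 4.7. Proof of Theorem 2

By Lemma 4 it suffices to work in white noise with precision $\lambda_1$. The priors below do not depend on the design.

**Part (c).** Apply Lemma 3 with $m=n$, a single class, $\gamma=0$ and $\rho=n^2$. Members of $\mathscr G_n$ satisfy $|g'|\le2n$, which is at most $c_0N$ if $\kappa\le c_0/2$. By Lemma 1(ii),
$$\mathrm{KL}\{P_{\lambda_1}(F_1)\|P_{\lambda_1}(F_0)\}\le C_2,$$
where $C_2$ depends on neither $\nu$ nor $\kappa$.

Place $J=\lfloor1/(40\kappa)\rfloor$ disjoint horizontal bands of height $5n^2$ in $nN/8\le y\le nN/4$, and $J$ more in its mirror image. Under the null prior, center an independent copy of $F_0$ in every band. Under the *upper* prior, replace the copy in one uniformly chosen upper band by $F_1$. Define the *lower* prior similarly. By the separation property, all these signals satisfy the conditions of Lemma 4.

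The likelihood ratio of either alternative to the null is the average $\bar L$ of $J$ independent copies of a variable $L$, with $EL=1$ and $E(L\log L)\le C_2$. Truncating $L$ at $J^{1/2}$ gives
$$E|\bar L-1|\le J^{-1/4}+4(C_2+1)/\log J .$$
This is arbitrarily small when $\kappa$ is small, which proves the claim about tests. The upper and lower priors are then also nearly indistinguishable from each other. Their fault lines lie at least $\frac18$ above and below the midline of $\mathscr R$, respectively. An estimate with error less than $\frac18$ would distinguish them, which proves the claim about estimators.

**A reduction for parts (a) and (b).** Suppose $m\to\infty$ with $m\le n^{1/4}$. Suppose we have $\gamma\in\mathscr G_m$ and random signals $F_\pm=b_\pm+r_{g_\pm}$ on $[0,m]\times\mathbb R$ such that:

1. $|b_\pm|\le B$, $[b_\pm]\le1+\delta$ and $|g_\pm''|\le1+\delta$;
2. $g_\pm$ has the same value and slope as $\gamma$ at $0$ and at $m$;
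3. $\pm(g_\pm-\gamma)(m/2)\ge c_1m^2$ for a constant $c_1>0$;
4. $\mathrm{KL}\{P_{\lambda_1}(F_+)\|P_{\lambda_1}(F_-)\}\le\frac14\log n$.

We claim that every estimator then has error at least $c_1wm^2/2$, with worst-case probability tending to 1.

Join $\gamma$ to the line $y=0$ at each end by a fixed arc of length $O(m)$, keeping $|g''|\le1$. Place $\lceil n^{1/2}\rceil$ copies of this stretch side by side in $n/4\le x\le3n/4$, and let the fault follow $y=0$ elsewhere. In each copy use $F_+$ or $F_-$ with equal probabilities, independently. On the connecting arcs and the straight parts use the fixed signal $r_g$. Lemma 4 applies, and all these fault lines share an initial segment.

The copies give independent experiments. By property 4, the Bayes probability of misjudging a given sign is at least $\frac14n^{-1/4}$. Any rule therefore gets all the signs right with probability at most $(1-\frac14n^{-1/4})^{n^{1/2}}\to0$.

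If two of the fault lines have different signs in some copy, then by property 3 one has a point in $\mathscr R_0$ more than $c_1wm^2$ from the other. An estimate with error below $c_1wm^2/2$ thus determines all the signs. This proves the claim.

In both applications we use the bump $\Gamma(x)=\beta^2m^2\sin^2(\pi x/m)$, where $\beta>0$ is a small constant. Note that $|\Gamma''|\le2\pi^2\beta^2$.

**Part (a).** Take $\gamma=0$, $b_\pm=0$ and $g_\pm=\pm\Gamma$. The divergence is $\frac12\lambda_1\|r_{g_+}-r_{g_-}\|^2\le Cm$. So properties 1–4 hold with $m=c\log n$.

**Part (b).** Put $D_0=\rho_0^{1/2}/\beta$, and
$$D(x)=\max\{D_0,\min(x,m-x)\},\qquad\rho(x)=\beta^2D(x)^2 .$$
Define knots by $x_0=0$ and $x_{i+1}=x_i+\beta D(x_i)/10$. There are $O(\log m)$ of them in $[0,m]$. Classify $g\in\mathscr G_m$ by the integer parts of
$$10\,g(x_i)/\rho(x_i)\qquad\text{and}\qquad10\,g'(x_i)/\{\beta D(x_i)\}$$
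at all the knots. The first pair has $O(m^3)$ possible values. Since $|g''|\le1$, each later pair has $O(1)$ possible values given the preceding pair. The number $J$ of classes therefore satisfies $\log J=O(\log m)$.

By Taylor's formula, any two members $g,\gamma$ of one class satisfy
$$|g-\gamma|\le\rho,\qquad|g'-\gamma'|\le\beta D\qquad\text{on }[0,m].\tag{4.8}$$
Lemma 3 now provides $\gamma$, and signals $F_0$ and $F_1=b^{(1)}+r_g$, with $d_{\lambda_2}(F_0,F_1)^2\le C\log m$. Take $F_0$ and $F_1$ independent.

Let $I=[D_0,m-D_0]$. Choose $\zeta:[0,m]\to[0,1]$ equal to 1 on $I$ and to 0 near the ends, with $|\zeta'|\le C/D_0$ and $|\zeta''|\le C/D_0^2$ for an absolute constant $C$. Put
$$g_\pm=\gamma+\zeta\,(g-\gamma)\pm\Gamma,$$
$$F_\pm(x,y)=\begin{cases}F_1\{x,y\mp\Gamma(x)\}+F_0\{x,y\pm\Gamma(x)\},&x\in I,\\ r_{g_\pm}(x,y),&x\notin I.\end{cases}$$
Thus the fault takes one of two routes, and a smooth decoy occupies the other.

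By (4.8), $|g_\pm''|\le1+C\beta$, which is at most $1+\delta$ for small $\beta$. On $I$ we have $\Gamma\ge4\rho$, so the two routes are at least $4\rho_0$ apart. Vertical shifts preserve the seminorm, so the separation property gives property 1. Property 2 is clear, and property 3 holds with $c_1=3\beta^2/4$.

On $I$ we can pass from $F_+$ to $F_-$ in two moves. First replace $F_1$ on the upper route by an independent copy of $F_0$. Then replace $F_0$ on the lower route by $F_1$. Restriction and vertical shifts are contractions, and off $I$ both signals have norm at most $CD_0^{1/2}$. Lemma 1(i) therefore gives
$$d_{\lambda_2}(F_+,F_-)\le2\,d_{\lambda_2}(F_0,F_1)+CD_0^{1/2}.$$
By Lemma 1(ii), the divergence at precision $\lambda_1$ is at most $C\log m$. Property 4 thus holds with $m=n^c$ for a small $c>0$. Since $n\asymp\nu^{1/(4\alpha+3)}$, part (b) follows. □
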